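\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[round]{natbib}

\newcommand{\bmX}{\bm{X}}
\newcommand{\bmx}{\bm{x}}
\newcommand{\bmy}{\bm{y}}
\newcommand{\bmth}{\bm{\theta}}
\newcommand{\bmSi}{\bm{\Sigma}}
\newcommand{\bmde}{\bm{\delta}}
\newcommand{\bmI}{\bm{I}}
\newcommand{\bmG}{\bm{G}}
\newcommand{\rd}{\mathrm{d}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A short proof of the ensemble minimaxity of\\ James-Stein type estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns shrinkage estimation of a normal mean vector when the
variances are unequal. We give a short proof of the sufficient condition for
ensemble minimaxity due to Maruyama, Brown and George. A single tangent line
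bounds the integrand of the risk difference by a random variable with mean
zero. The proof works under weaker assumptions than the original one, and it
bounds the ensemble risk of each coordinate separately.

\medskip
\noindent\textbf{AMS subject classifications:} Primary 62C20; secondary 62J07.

\noindent\textbf{Keywords and phrases:} ensemble minimaxity, heteroscedasticity,
Stein estimation.
\end{abstract}

\section{Introduction}
Suppose that we observe $\bmX\sim N_p(\bmth,\bmSi)$ with $p\geq 3$ and a known
covariance matrix
\[
 \bmSi=\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2),\qquad
 \sigma_1^2\geq\dots\geq\sigma_p^2>0,
\]
and that an estimator $\bmde$ of $\bmth$ incurs the loss $\|\bmde-\bmth\|^2$.

When the variances are equal, the estimator of \cite{JS61} improves on the
minimax estimator $\bmX$. When they are not, its direct analogue can fail to be
minimax \citep{Brown75}. \cite{Berger76} recovered minimaxity for every $\bmSi$
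by shrinking the most precise coordinates the most, whereas \cite{Casella80}
argued, on grounds of conditioning, for the opposite pattern. One way out is the
empirical Bayes formulation of \cite{EM73}, in which the risk is averaged over
$\bmth\sim N_p(\bm{0},\tau\bmI)$ with $\tau$ unknown. \cite{BNX11} introduced
minimaxity for this averaged risk under the name of ensemble minimaxity.
\cite{MBG22}, hereafter MBG, gave a simplified treatment. Their main result
(their Theorem 3.1) is a sufficient condition for a class of estimators that
allows either pattern of shrinkage.

The proof in MBG is the simplest proof of that theorem known to us. It
conditions on a Dirichlet vector, applies the correlation inequality twice and
Jensen's inequality once, and then recombines the resulting expectations to
compare the quadratic term of the risk with the cross term. Here we keep these
two terms together and bound their sum before integrating. The shrinkage
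function then leaves the expectation, and what remains is the identity
$E[1/\chi^2_p]=1/(p-2)$.

The plan of the note is as follows. Section \ref{sec:em} fixes the notation and
states the theorem of MBG. Section \ref{sec:main} proves it in a stronger form,
and then applies the result to their two examples, a James-Stein variant and a
generalized Bayes estimator.

\section{Ensemble risk and the condition of Maruyama, Brown and George}
\label{sec:em}
For $\tau\in(0,\infty)$, let $E$ denote expectation in the joint model
\[
 \bmx\mid\bmth\sim N_p(\bmth,\bmSi),\qquad \bmth\sim N_p(\bm{0},\tau\bmI).
\]
The ensemble risk of $\bmde$ is $\bar R(\bmde,\tau)=E\|\bmde(\bmx)-\bmth\|^2$,
and $\bmde$ is called ensemble minimax if it minimizes
$\sup_\tau\bar R(\bmde,\tau)$ among all estimators. In this model
$x_1,\dots,x_p$ are independent, with
\begin{equation}\label{eq:posterior}
 x_i\sim N(0,\sigma_i^2+\tau),\qquad
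 \theta_i\mid\bmx\sim
 N\left(\frac{\tau x_i}{\sigma_i^2+\tau},\frac{\tau\sigma_i^2}{\sigma_i^2+\tau}\right).
\end{equation}
Every estimator therefore has ensemble risk at least
$\sum\tau\sigma_i^2/(\sigma_i^2+\tau)$, which tends to $\sum\sigma_i^2$ as
$\tau\to\infty$. Thus $\bmde$ is ensemble minimax as soon as
\begin{equation}\label{eq:goal}
 \bar R(\bmde,\tau)\leq\sum_{i=1}^p\sigma_i^2\quad\text{for all }\tau\in(0,\infty).
\end{equation}

Given $\bmG=\mathrm{diag}(g_1,\dots,g_p)$ with $0<g_i\leq1$ and a function
$\phi$ on $(0,\infty)$, MBG consider the estimator
\begin{equation}\label{eq:class}
 \bmde_\phi=\left(\bmI-\bmG\frac{\phi(z)}{z}\right)\bmx,\qquad
 z=\sum_{i=1}^p\frac{g_ix_i^2}{\sigma_i^2}.
\end{equation}
Suppressing the dependence on $\tau$, put
\[
 a_i=g_i(1+\tau/\sigma_i^2),\qquad m=\min_i a_i,\qquad M=\max_i a_i.
\]
Their theorem asserts that $\bmde_\phi$ is ensemble minimax when $\phi$ is
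non-negative, non-decreasing and concave, $\phi(z)/z$ is non-increasing, and
\begin{equation}\label{eq:MBG}
 \phi(pm)\leq 2(p-2)\frac{m}{M}\quad\text{for all }\tau\in(0,\infty).
\end{equation}

\section{Ensemble minimaxity by a tangent line}
\label{sec:main}
\subsection{The main theorem}
In the following version, the argument $pm$ in \eqref{eq:MBG} is lowered to
$(p-2)m$, and concavity is required only of an upper bound for $\phi$.

\begin{thm}\label{thm:main}
Let $\phi$ be non-negative and non-decreasing. Suppose that $\phi\leq\bar\phi$
for a concave function $\bar\phi$ on $(0,\infty)$ with
\begin{equation}\label{eq:cond}
 \bar\phi((p-2)m)\leq 2(p-2)\frac{m}{M}\quad\text{for all }\tau\in(0,\infty).
\end{equation}
Then $E[(\delta_{\phi,i}-\theta_i)^2]\leq\sigma_i^2$ for every $i$ and $\tau$,
and $\bmde_\phi$ is ensemble minimax.
\end{thm}

The theorem of MBG follows on taking $\bar\phi=\phi$, since
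$\phi((p-2)m)\leq\phi(pm)$.

\begin{proof}
Fix $\tau$ and $i$, and let $\alpha+\beta z$ be a tangent (supporting) line of
$\bar\phi$ at $z_0=(p-2)m$. Then $0\leq\phi(z)\leq\alpha+\beta z$ for all $z>0$,
which forces $\alpha\geq0$, and \eqref{eq:cond} gives
$\alpha/z_0+\beta\leq2/M\leq2/a_i$. Hence, for all $z>0$,
\begin{equation}\label{eq:pointwise}
 \phi(z)\left\{\frac{\phi(z)}{z}-\frac{2}{a_i}\right\}
 \leq\alpha\phi(z)\left(\frac1z-\frac1{z_0}\right)
 \leq\alpha\phi(z_0)\left(\frac1z-\frac1{z_0}\right),
\end{equation}
where the last step holds because $\phi(z)-\phi(z_0)$ and $1/z-1/z_0$ have
opposite signs.

Put $y_j=x_j/(\sigma_j^2+\tau)^{1/2}$, so that $\bmy\sim N_p(\bm{0},\bmI)$,
$w=\|\bmy\|^2\sim\chi_p^2$ and $z=\sum a_jy_j^2\geq mw$. The ratio $x_i^2/z$ is
a bounded function of the direction $\bmy/\|\bmy\|$, and is therefore
independent of $w$. Also $\phi(z)^2/z\leq(\alpha+\beta z)^2/z$ is integrable,
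since $E[1/w]=1/(p-2)$, so all the expectations below are finite.

By \eqref{eq:posterior}, $E[x_i-\theta_i\mid\bmx]=g_ix_i/a_i$. Expanding the
square of $\delta_{\phi,i}-\theta_i=(x_i-\theta_i)-g_ix_i\phi(z)/z$, and then
using \eqref{eq:pointwise} and $z\geq mw$, we obtain
\begin{align*}
 E[(\delta_{\phi,i}-\theta_i)^2]-\sigma_i^2
 &=g_i^2\,E\left[\frac{x_i^2}{z}\,\phi(z)
   \left\{\frac{\phi(z)}{z}-\frac{2}{a_i}\right\}\right]\\
 &\leq\frac{g_i^2\alpha\phi(z_0)}{m}\,
   E\left[\frac{x_i^2}{z}\right]E\left[\frac1w-\frac1{p-2}\right]=0.
\end{align*}
Summing over $i$ gives \eqref{eq:goal}.
\end{proof}

\begin{remark}
The use of the posterior mean to express the risk difference, and the
independence of length and direction, are taken from MBG, who build on
\cite{BNX11}. The two steps in \eqref{eq:pointwise} are also familiar. A tangent
line underlies Jensen's inequality, and freezing a monotone factor at a change
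of sign is a standard device for results in the style of \cite{Baranchik70}. The
simplification comes from making both steps at one non-random point $z_0$. The
right side of \eqref{eq:pointwise} is a non-negative multiple of what the left
side would be for the constant function $\phi\equiv2z_0/a_i$. In effect, the
general case is reduced to that of a plain James-Stein rule.
\end{remark}

For the rest of the note we take $\bmG=\bmSi/\sigma_1^2$, which shrinks each
coordinate in proportion to its variance. With $\rho=\sigma_p^2/\sigma_1^2$,
we then have
\begin{equation}\label{eq:mM}
 z=\|\bmx\|^2/\sigma_1^2,\qquad m=\rho+\tau/\sigma_1^2,\qquad M=1+\tau/\sigma_1^2,
\end{equation}
and Theorem \ref{thm:main} yields a condition that involves neither $\tau$ nor
concavity.

\begin{corollary}\label{cor:main}
The estimator
\[
 \left(\bmI-\bmSi\frac{\phi(\|\bmx\|^2/\sigma_1^2)}{\|\bmx\|^2}\right)\bmx
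\]
is ensemble minimax whenever $\phi$ is non-decreasing and
\begin{equation}\label{eq:envelope}
 0\leq\phi(z)\leq\frac{2(p-2)z}{(p-2)(1-\rho)+z}\quad\text{for all }z>0.
\end{equation}
The bound \eqref{eq:envelope} holds for every $\bmSi$ if
$0\leq\phi(z)\leq\min(z,p-2)$.
\end{corollary}

\begin{proof}
Let $\bar\phi$ be the right side of \eqref{eq:envelope}. It is concave, and it
satisfies \eqref{eq:cond} with equality because $M=m+1-\rho$. It is at least the
harmonic mean of $z$ and $p-2$, and hence at least their minimum.
\end{proof}

\subsection{The James-Stein variant}
The first example in MBG is $\phi(z)=c_1z/(c_2+z)$ with $c_1>0$ and $c_2\geq0$.
This function is non-negative, non-decreasing and concave. By \eqref{eq:mM},
condition \eqref{eq:cond} with $\bar\phi=\phi$ reads
\[
 c_1(1+\tau/\sigma_1^2)\leq2c_2+2(p-2)(\rho+\tau/\sigma_1^2)
 \quad\text{for all }\tau\in(0,\infty).
\]
Comparing slopes and intercepts gives the next result.

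\begin{thm}\label{thm:js}
If $0<c_1\leq2(p-2)$ and $c_2\geq\max\{0,\,c_1/2-(p-2)\rho\}$, then
\[
 \left(\bmI-\bmSi\frac{c_1}{c_2\sigma_1^2+\|\bmx\|^2}\right)\bmx
\]
is ensemble minimax.
\end{thm}

The lower bound on $c_2$ is $(p-2)/p$ times the one in Theorem 3.2 of MBG. We do
not claim this constant as new. As we recall, \cite{BNX11} obtain a constraint
of the same form for closely related rational shrinkage factors, also arguing
coordinate by coordinate, although we have not checked their exact statement.

\subsection{The generalized Bayes estimator}
The second example in MBG, which follows the construction of
\cite{Strawderman71}, comes from the prior
\[
 \bmth\mid\lambda\sim N_p(\bm{0},(\sigma_1^2/\lambda)\bmI-\bmSi),\qquad
 \pi(\lambda)\propto\lambda^{-2}\quad(0<\lambda<1).
\]
Under this prior, $\bmx\mid\lambda\sim N_p(\bm{0},(\sigma_1^2/\lambda)\bmI)$,
and the mean of $\bmth$ given $\bmx$ and $\lambda$ is $(\bmI-\lambda\bmG)\bmx$.
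So the generalized Bayes estimator $\bmde_*$ has the form \eqref{eq:class} with
\[
 \phi_*(z)=z\,\frac{\int_0^1\lambda^{p/2-1}e^{-z\lambda/2}\,\rd\lambda}
 {\int_0^1\lambda^{p/2-2}e^{-z\lambda/2}\,\rd\lambda}.
\]
The next result is Part 1 of Theorem 3.3 of MBG. Their proof uses the concavity
of $\phi_*$, which Corollary \ref{cor:main} makes unnecessary.

\begin{thm}\label{thm:gb}
For every $\bmSi$, the generalized Bayes estimator $\bmde_*$ is ensemble minimax.
\end{thm}

\begin{proof}
The substitution $u=z\lambda$ shows that $\phi_*(z)$ is the mean of a
$\chi^2_{p-2}$ variable conditioned to be at most $z$. Hence $\phi_*$ is
non-decreasing and $0\leq\phi_*(z)\leq\min(z,p-2)$, and Corollary
\ref{cor:main} applies.
\end{proof}

\end{document}
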